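# Sharp Thresholds for Anti-Monotone CFTP and Dynamic MCMC Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

For a monotone system, coupling from the past (CFTP) is fast whenever Gibbs sampling mixes rapidly. Feng, He, Sun and Yin analyzed CFTP for an anti-monotone system through its bipartite double cover. They also gave dynamic versions of CFTP and Gibbs sampling, which are efficient under a sufficient coupling condition. We ask where these algorithms actually stop working.

Let $a_*=\ln 2+(\ln 2)^2\approx1.1736$. For fugacity $\lambda$ and large constant degrees, we prove the following.

- For matchings in graphs of maximum degree $D$, CFTP has a sharp threshold at $\lambda D=a_*$. Below it, CFTP takes $O(n\log n)$ steps and dynamic CFTP has polylogarithmic update time. Above it, CFTP takes exponential time on expanders.
- Dynamic Gibbs sampling for matchings has a sharp threshold at $\lambda D=2$, where its update cost changes from polylogarithmic to $n^{\Omega(1)}$.
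- For the hardcore model with maximum degree $\Delta$, CFTP can take exponential time at $\lambda=2.35/\Delta$, strictly inside the uniqueness regime. This happens although Gibbs sampling mixes in $O(n\log n)$ steps on both the graph and its double cover.
- On graphs with small codegrees, static and dynamic CFTP are efficient up to the asymptotic uniqueness threshold $e/\Delta$.

## 1 Introduction

The hardcore model is the standard anti-monotone Markov random field. An instance $\mathcal I$ consists of a graph $G$, with $n$ vertices and maximum degree $\Delta$, and a fugacity $\lambda>0$. Its Gibbs distribution gives each independent set $\sigma$ probability proportional to $\lambda^{|\sigma|}$. When $G$ is the line graph of $H$, this is a distribution on the matchings of $H$. For bounded degrees, Gibbs sampling mixes in $O(n\log n)$ steps for matchings at every fixed fugacity [2]. The same holds for the hardcore model at every fixed fugacity below the uniqueness threshold

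$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}\sim\frac e\Delta .$$

Two uses of Gibbs sampling run several copies of the chain on shared randomness. One is perfect sampling by coupling from the past. Propp and Wilson [17] proved that, for monotone systems, its running time exceeds the mixing time by at most a logarithmic factor. Häggström and Nelander [9] adapted the algorithm to anti-monotone systems. The other use is the dynamic sampling of Feng, He, Sun and Yin [7], who store a run of Gibbs sampling or CFTP and edit it when the instance changes.

These algorithms are shown in [7] to be efficient for $\lambda<2/(\Delta-2)$. For matchings in graphs of maximum degree $D$, this gives $\lambda<1/(D-2)$. The analysis of anti-monotone CFTP passes through $\operatorname{Par}(\mathcal I)$, the same model on the bipartite double cover of $G$. That system becomes monotone when the order on one side is reversed, which suggests a question.

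> *Is anti-monotone CFTP on $\mathcal I$ fast whenever Gibbs sampling mixes rapidly on $\operatorname{Par}(\mathcal I)$? If not, at which fugacities do CFTP and the dynamic algorithms stop working?*

The double cover has the same maximum degree, so a positive answer would make CFTP fast throughout the uniqueness regime.

Slowdowns of CFTP have been studied in other models. Huber, Villella, Rozenfeld and Xu [11] bound from below, and estimate by simulation, an "artificial phase transition" for hard-core point processes. Damage spreading has been studied numerically [1], and Péron and Budzynski [16] observe bounding chains for spin glasses slowing down before damage spreads. Rigorous barriers are known for a class of bounding chains for colorings [4], and for Markovian couplings of the Jerrum–Sinclair chain for perfect matchings [13]. None of these answers the question. Recursive perfect samplers now reach the uniqueness threshold [3, 14], so the obstructions proved here are specific to the algorithms.

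**Our results.** The answer to the first question is no. We answer the second for matchings and for graphs with small codegrees, with exact leading constants as the degree grows.

| model | algorithm | regime in [7] | this paper |
|---|---|---|---|
| matchings | static and dynamic CFTP | $\lambda D<1$ | threshold $a_*\approx1.1736$ |
| matchings | dynamic Gibbs sampling | $\lambda D<1$ | threshold $2$ |
| hardcore, small codegrees | static and dynamic CFTP | $\lambda\Delta<2$ | threshold $e$ |
| hardcore, all graphs | static and dynamic CFTP | $\lambda\Delta<2$ | fails above $2a_*\approx2.3472<e$ |

Our upper bounds follow the burn-in method of Dyer and Frieze [5]. The closest predecessor is the work of Efthymiou, Hayes, Štefankovič, Vigoda and Yin [6], who couple two Gibbs chains up to uniqueness on graphs of large degree and girth at least 7. We take from them the plan of proving local uniformity and then weighting disagreements using a fixed point. We prove local uniformity by a comparison with queues, which applies to the CFTP process and needs no girth assumption.

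**Organization of the paper.** Section 2 defines the algorithms and their costs. Section 3 states the results and Section 4 explains the constants. Section 5 contains preliminaries. Sections 6 and 7 treat CFTP and dynamic Gibbs sampling, using three local uniformity lemmas whose proofs are postponed to Section 8. Section 9 lists open problems.

## 2 Coalescence and Update Costs

We call the vertices of $G$ *variables*. For matchings of $H=(V,E)$, the variables are the $n=|E|$ edges. In this case $N=|V|$, the degrees of $H$ are at most $D$, and $a\triangleq\lambda D$.

**Gibbs sampling.** A step picks a uniform variable $x$ and a coin that equals 1 with probability $\lambda/(1+\lambda)$. It sets $x$ to 1 if the coin is 1 and all neighbors of $x$ are 0, and to 0 otherwise. Different runs always share these choices.

This is the only locally-defined grand coupling in the sense of [7, Definition 5.4]. Any such rule must output 0 next to a 1, and its output on the all-zero neighborhood serves as the coin.

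**Anti-monotone CFTP.** The algorithm keeps an upper and a lower configuration, and updates each using the neighbors' values in the other. Write $Z(x)={?}$ where they differ, and let $Z(x)$ be their common value elsewhere. Initially $Z\equiv{?}$, and a step sets

$$
Z(x)\leftarrow\begin{cases}0&\text{if the coin is 0 or some neighbor has value 1},\\ 1&\text{if the coin is 1 and all neighbors have value 0},\\ {?}&\text{otherwise.}\end{cases}\tag{1}
$$

This is also the bounding chain [10] of Gibbs sampling. Let $T_{\min}$ be the number of steps until $Z$ *collapses*, meaning that no $?$ remains. Up to a factor of 4, the running time of CFTP is distributed as $T_{\min}$.

**Dynamic sampling.** The algorithms of [7] store the *execution-log* of a run of $T$ steps. It lists the chosen variables and their new values. The essential update is a *switch*, which freezes one variable at 0 or releases it. Constraints at a frozen variable can be changed without affecting the log. Hence inserting or deleting an edge of $H$ or $G$ needs at most two switches, besides the handling of isolated variables given in [7].

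Consider two runs, with $x$ released in one and frozen in the other, whose initial states agree off $x$. Let $R$ be the number of steps that pick $x$, a current disagreement, or a neighbor of a current disagreement. These are the steps visited by the update algorithm.

For bounded degree, Lemmas 6.6 and 7.2 of [7] give the following. Suppose that $T=\Theta(n\log n)$ steps suffice for mixing, or for collapse with probability $1-n^{-2}$ in the case of CFTP. Then the algorithm uses $O(T)$ words, and its expected update time is

$$O\big((\log n+\mathbb E[R])\cdot\log n\cdot\log\log n\big).\tag{2}$$

## 3 Main Results

Fix $\delta\in(0,1/3)$. A degree bound is *large* if it exceeds a constant depending on $\delta$. An *expander* is a $D$-regular graph whose nontrivial adjacency eigenvalues are at most $\theta D$ in absolute value, where $\theta=\theta(\delta)>0$ is sufficiently small. For large fixed $D$, random $D$-regular graphs are expanders with high probability [8]. Asymptotic notation in $n$ treats the other parameters as constants.

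### 3.1 Static and dynamic CFTP

**Theorem 3.1 (CFTP for matchings).** *Let $D$ be large.*

1. *If $\lambda D\le a_*-\delta$, then on every graph of maximum degree at most $D$, we have $T_{\min}=O(n\log n)$ with probability at least $1-n^{-2}$. Moreover, $\mathbb E[R]=O(T/n)$ for every switch.*
2. *If $a_*+\delta\le\lambda D\le1/\delta$, then on every expander, $T_{\min}\ge e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.*

**Theorem 3.2 (CFTP for small codegrees).** *Let $\Delta$ be large and $\lambda\Delta\le e-\delta$. Suppose that $G$ has maximum degree at most $\Delta$, and that any two distinct vertices have at most $\Delta^{1-\delta}$ common neighbors. Then the conclusions of Theorem 3.1(1) hold for the hardcore model on $G$.*

By (2), dynamic CFTP has expected update time $O(\log^2n\log\log n)$ in both positive cases. The constant $e$ is optimal. Above $\lambda_c(\Delta)$, Gibbs sampling mixes exponentially slowly on random regular bipartite graphs [15], whose codegrees are at most 2 with high probability.

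### 3.2 Dynamic Gibbs sampling

**Theorem 3.3 (dynamic Gibbs sampling for matchings).** *Let $D$ be large.*

1. *If $\lambda D\le2-\delta$, then on every graph of maximum degree at most $D$, we have $\mathbb E[R]=O(T/n)$ for every switch. Moreover, the runs from all initial matchings merge within $O(n^2)$ steps with probability $1-e^{-\Omega(n)}$.*
2. *If $2+\delta\le\lambda D\le1/\delta$ and $T\ge\delta n\ln n$, then on every expander and from every initial matching, every switch changes $n^{\Omega(1)}$ entries of the log in expectation.*

### 3.3 Implication for the double cover

**Corollary 3.4 (failure inside uniqueness).** *Let $\Delta$ be large and $(2a_*+\delta)/\Delta\le\lambda<\lambda_c(\Delta)$. There are arbitrarily large hardcore instances $\mathcal I$, with fugacity $\lambda$ and maximum degree at most $\Delta$, such that:*

- *Gibbs sampling mixes in $O(n\log n)$ steps on both $\mathcal I$ and $\operatorname{Par}(\mathcal I)$;*
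- *with high probability, the runs on $\mathcal I$ from all independent sets merge within $O(n^2)$ steps;*
- *with high probability, anti-monotone CFTP on $\mathcal I$ takes $e^{\Omega(n)}$ steps.*

*Proof.* Take the line graph of an expander of degree $D=\lfloor\Delta/2\rfloor+1$. It has degree $2D-2\le\Delta$, and $a_*+\delta/2\le\lambda D\le3/2$. The three claims follow from [2], Theorem 3.3(1), and Theorem 3.1(2) applied with $\delta/2$. ∎

## 4 Technique Overview

The following heuristic explains the constants. It is not used in the proofs.

In a regular graph of large degree, let $z$ be the rate at which a vertex is offered edges to unmatched neighbors, with edges deleted at rate 1. A vertex is unmatched with probability about $1/(1+z)$, so $a=z(1+z)$.

Undetermined edges at a vertex do not exclude one another. Once a vertex has one, they form an infinite-server queue with arrival rate $z$. A busy period of this queue has $e^z-1$ further arrivals on average, and each starts a busy period at another vertex. Criticality therefore occurs at $z=\ln2$, that is, at $a=a_*$.

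When two actual matchings are compared, a disagreement at a vertex passes to only $z$ other vertices on average. Criticality then occurs at $z=1$, that is, at $a=2$.

For the lower bounds, expansion justifies these averages. The upper bounds must handle irregular graphs and the initial phase in which most values are undetermined. One explicit weight function (Lemma 6.1) does both, because the nonlinear recursion for undetermined values turns out to be dominated by its linearization.

## 5 Preliminaries

In the proofs, $c$ and $C$ are positive constants that depend only on $\delta$ and may change between occurrences. For Theorem 3.2 we put $D=\Delta$. Thus in all cases $D$ is large, $\lambda D\le1/\delta$, $\lambda\le 1$ and $\Delta\le2D$.

### 5.1 Continuous time

Give each variable independent Poisson clocks: a *birth* clock of rate $\lambda$ and a *death* clock of rate 1. Their rings are the steps with coin 1 and coin 0, respectively. The number of steps by time $t$ is Poisson with mean $(1+\lambda)nt$, independently of the sequence of steps. We write $\mathcal L$ for the generator and call $\mathcal L\Phi$ the *drift* of $\Phi$.

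A state is *valid* if no 1 is adjacent to a nonzero value. Rule (1) preserves validity. In a valid state, a birth never changes a 1 and never turns a $?$ into 0. On valid states without $?$, the rule is Gibbs sampling. The rule also preserves *refinement*, where a state is refined by replacing some of its $?$ values by 0 or 1.

Let $d$ denote Hamming distance.

**Condition 5.1 (eventual decay).** For any two initial states, $\mathbb E[d(X_t,Y_t)]\le D^Ce^{-ct}\,d(X_0,Y_0)$ for all $t\ge0$.

**Proposition 5.2.** *Condition 5.1 for valid states implies the conclusions of Theorem 3.1(1). For independent sets, it implies those of Theorem 3.3(1).*

*Proof.* Comparing $Z$ with a run from an independent set shows that $Z_t$ has collapsed except with probability $nD^Ce^{-ct}$. In the second case, a union bound shows that all runs have merged except with probability $2^nnD^Ce^{-ct}$. Both events are permanent, and at most $4nt$ steps occur by time $t$ with probability at least $1/2$. So the failure probabilities after $\lceil 4nt\rceil$ steps are at most twice these bounds.

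The run $Y$ with $x$ frozen is obtained from the ordinary run $X$ by resetting $x$ to 0 initially and after each birth at $x$. A reset preserves validity and changes at most one value. Interpolate through the runs that perform only the first $j$ resets. The Markov property and the triangle inequality give

$$\mathbb E[d(X_t,Y_t)]\le D^C\Big(e^{-ct}+\lambda\int_0^te^{-c(t-s)}ds\Big)=O(1).$$

Hence the steps counted by $R$ occur at expected rate $O(1)$. At least $T$ steps occur by time $2T/n$ with probability at least $1/2$, so $\mathbb E[R]=O(T/n)$. ∎

### 5.2 Expanders

For real functions $f,g$ on an expander, the eigenvalue bound gives

$$\Big|\lambda\sum_v\sum_{u\sim v}f(v)g(u)-\frac aN\sum_v f(v)\sum_u g(u)\Big|\le a\theta\,\|f\|_2\|g\|_2 .\tag{3}$$

### 5.3 Local uniformity

The *allowed* initial states are the valid states for CFTP, and the independent sets for Gibbs sampling.

**Definition 5.3.** For a function $U$ of the state and a number $b$, write $U\lesssim b$ if the following holds. For every $\eta>0$ there are $L,\kappa,D_0>0$ such that, for $D\ge D_0$ and from every allowed initial state,

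$$\Pr[U>b+\eta\text{ at time }t]\le\exp(-D^\kappa)\qquad\text{for all }t\ge\ln D+L .$$

The constants must be uniform over the instances, vertices and weights under consideration. The relation $\gtrsim$ is defined symmetrically.

The next lemma lets us apply such bounds at the random locations of disagreements, however rare the disagreements are.

**Lemma 5.4 (transfer).** *Let $I_t$ be a set of variables adapted to the clocks, with $I_0$ fixed. Suppose that a variable can leave only when one of its clocks rings, and can join only at one of its births, while a neighbor is in the set.*

*Let "$x$ is bad" be a property of the current state of a run. Suppose that it has probability at most $\exp(-D^c)$ at time $t_0=2\ln D$, for every $x$ and every allowed initial state. Let $\mathrm{Bad}_t$ count the bad variables in $I_t$. Then:*

1. *$\mathbb E|I_t|^k\le e^{Ct}|I_0|^k$ for $k=1,2$.*
2. *$\mathbb E[\mathrm{Bad}_t]\le D^{-2}\,\mathbb E|I_t|$ for $t\ge t_0$.*
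3. *If a potential satisfies $c|I|\le\Phi(I)\le C|I|$ and $\mathcal L\Phi\le-c|I_t|+C\,\mathrm{Bad}_t$, then $\mathbb E|I_t|\le D^Ce^{-ct}|I_0|$.*

*Proof.* The set gains elements at rate at most $\lambda\Delta|I_t|$, which gives part 1.

For part 2, condition on the past at time $t-t_0$. Every element of $I_t$ is reached from some $x\in I_{t-t_0}$ by a path, possibly of length zero, along which births occur in order. The expected number of such paths of length $j$ from $x$ is at most $(\lambda\Delta t_0)^j/j!$.

Let $r=\lceil\ln^2D\rceil$. The paths longer than $r$ contribute at most $2^{-r}$. The bad variables within distance $r$ of $x$ contribute at most $(\Delta+1)^r\exp(-D^c)$. Thus $\mathbb E[\mathrm{Bad}_t]\le D^{-6}\,\mathbb E|I_{t-t_0}|$. A variable whose clocks do not ring stays in the set, so $\mathbb E|I_t|\ge e^{-2t_0}\,\mathbb E|I_{t-t_0}|=D^{-4}\,\mathbb E|I_{t-t_0}|$. This proves part 2.

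For part 3, part 2 gives $\frac d{dt}\mathbb E\Phi\le-c\,\mathbb E\Phi$ after time $t_0$. Before that time, use part 1. ∎

## 6 Thresholds for CFTP

In a valid state of a matching instance, each vertex $v$ of $H$ has a *type* $\sigma_v$. The type is $\mathsf M$ if an incident edge has value 1. Otherwise it is the number of incident edges with value $?$.

Define

$$B(z)=\frac z{e^z-1},\qquad A(z)=(1+z)B(z),\qquad\gamma_k(z)=\sum_{i\ge0}\frac{z^i\,(k-1)!}{(k+i)!}\quad(k\ge1),$$

with $B(0)=1$. Then $A(\ln2)=a_*$, and comparing terms gives

$$k\gamma_k(z)=1+z\gamma_{k+1}(z),\qquad\gamma_k(z)\le\gamma_1(z)=1/B(z).\tag{4}$$

### 6.1 Exponential lower bound

*Proof of Theorem 3.1(2).* Choose $z_0>\ln2$ and $\varepsilon\in(0,1/2)$, depending only on $\delta$, such that $z_1=z_0+3\varepsilon/\delta$ satisfies $z_1(1+z_1)\le a_*+\delta/2$.

Let $\hat\gamma_k$ be the series for $\gamma_k(z_0)$ restricted to $k+i\le K$. Since $z_0\gamma_1(z_0)=e^{z_0}-1>1$, we can fix $K$ with $z_0\hat\gamma_1>1$. As in (4), we have $k\hat\gamma_k\le1+z_0\hat\gamma_{k+1}$ and $\hat\gamma_k\le\hat\gamma_1$. Also $\hat\gamma_1\ge1$, and $\hat\gamma_k=0$ for $k>K$.

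Let $F$ be the set of vertices of type 0, and $U$ the set of vertices of types $1,2,\dots$. Put

$$S=|F|+|U|,\qquad\Phi=\sum_{v\in U}\sum_{k=1}^{\sigma_v}\hat\gamma_k,\qquad s_0=z_0/a+2\varepsilon .$$

Note that $|U|\le\Phi\le K\hat\gamma_1|U|$. We show that the process stays for an exponential time in the region

$$\Omega=\{S>s_0N,\ \Phi>\varepsilon N\},$$

which contains no collapsed state.

**The drift of $S$.** Suppose that $s=S/N\le s_0+\varepsilon$, so that $as\le z_1$. Each vertex of type $\mathsf M$ loses that type at rate 1. The type is gained only through a birth inside $F$, or a birth on a $?$ edge with no adjacent $?$ edge. By (3),

$$\mathcal LS\ge N(1-s-as^2-a\theta-\lambda).$$

Now $a(1-s-as^2)=a-as(1+as)\ge\delta/2$. Hence $\mathcal LS\ge cN$ when $\theta$ is small and $D$ is large.

**The drift of $\Phi$.** Suppose that the state lies in $\Omega$ and that $\Phi\le2\varepsilon N$. Then $|U|\ge cN$ and $a|F|/N\ge z_0$.

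A birth between $v\in U$ and $F$ creates a $?$ edge and raises $\Phi$ by $\hat\gamma_{\sigma_v+1}+\hat\gamma_1$. Deaths contribute $-\sigma_v\hat\gamma_{\sigma_v}$ at $v$. The only other loss comes from births on isolated $?$ edges, which cost at most $\lambda\hat\gamma_1$ per vertex. By (3),

$$
\begin{aligned}\mathcal L\Phi&\ge\sum_{v\in U}\big[z_0(\hat\gamma_{\sigma_v+1}+\hat\gamma_1)-\sigma_v\hat\gamma_{\sigma_v}\big]-(2a\theta+\lambda)\hat\gamma_1N\\&\ge(z_0\hat\gamma_1-1)|U|-(2a\theta+\lambda)\hat\gamma_1N\ \ge\ cN ,\end{aligned}
$$

again for small $\theta$ and large $D$.

**The exit time.** Both $S$ and $\Phi$ have jumps of size at most $C$. Each changes at total rate at most $CN$, because a death matters only at a vertex with at most $K$ nonzero edges. For a small constant $\beta>0$, let

$$W=e^{-\beta(S-s_0N)}+e^{-\beta(\Phi-\varepsilon N)}.$$

Consider either summand at a state in $\Omega$. If it is at least $e^{-\beta\varepsilon N}$, the estimates above apply, and its drift is at most its value times $-c\beta N+C\beta^2N\le0$. Otherwise its drift is at most $CNe^{-\beta\varepsilon N}$.

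Initially $S=N$ and $\Phi\ge N$. Since $s_0+\varepsilon\le z_1/a<1$, the initial value of $W$ is at most $2e^{-\beta\varepsilon N}$. Outside $\Omega$ we have $W\ge1$. Optional stopping gives

$$\Pr[\text{the process leaves }\Omega\text{ by time }t]\le(2+CNt)e^{-\beta\varepsilon N}.$$

Take $t=e^{\beta\varepsilon N/2}$. At least $t$ steps occur by time $t$ with probability at least $1/2$, so $\Pr[T_{\min}\le t]$ is at most twice this bound. Since $N=2n/D$, the claim follows. ∎

### 6.2 Influence sets

Run $Z$ from the all-$?$ state. The *influence set* of a variable $x$ starts as $I_0=\{x\}$. When a variable $y$ is updated, it belongs to the set afterwards exactly when its new value is $?$ and one of its neighbors is in the set. This process evolves as Lemma 5.4 requires.

Any two runs refine $Z$. If they disagree at $y$ just after its update, then $Z(y)={?}$ and they disagree at a neighbor of $y$. By induction, their disagreements lie in the union of the influence sets of their initial disagreements. By Proposition 5.2, the upper bounds for CFTP therefore follow once every influence set satisfies

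$$\mathbb E|I_t|\le D^Ce^{-ct}.\tag{5}$$

### 6.3 Upper bound for matchings

Let $(z_v)_{v\in V}$ be the nonnegative solution of

$$z_v=\lambda\sum_{u\sim v}p_u,\qquad p_u=\frac1{1+z_u}.\tag{6}$$

This is the Erlang fixed point of a loss network with unit capacities [12]. Section 8.2 verifies its existence and uniqueness.

We need three facts on the interval $[0,1.2]$:

$$A(z)\ge1,\qquad|B'(z)|\le\frac1{1+z},\qquad|A'(z)|\le0.6 .\tag{7}$$

The first is the inequality $e^z-1\le z+z^2$. The function $B(z)=\frac z2\coth\frac z2-\frac z2$ is convex and decreasing, with $B'(0)=-1/2$. So $|B'(z)|\le(1-B(z))/z$, and the first fact gives the second.

For the third, $A'=B+(1+z)B'\ge B-1\ge-z/2$. Also $1/B(z)=\int_0^1e^{zs}ds$ is log-convex, so $B'\le-B/2$ and $A'\le1/2$.

**Lemma 6.1 (weights).** *Let $a\le a_*-\delta$. Put $p_*=1/(1+\ln2)$ and*

$$h_v=1-\tfrac32|p_v-p_*|,\qquad\rho_v=A(z_v)h_v .$$

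*Then $1/3\le\rho_v\le3$ and $\lambda\sum_{u\sim v}h_u\le\rho_v-\delta/10$ for every $v$.*

*Proof.* We have $0.59<p_*<0.6$ and $z_v\in[0,1.2]$. Thus $h_v\in[1/3,1]$ and $A(z_v)\in[1,3]$, which gives the first claim.

Let $a_v=\lambda\deg(v)$ and $\xi=|z_v-\ln2|$. Since $a_*p_*=\ln2$, two uses of the triangle inequality give

$$\lambda\sum_{u\sim v}h_u\le a_v-\tfrac32|z_v-a_vp_*|\le a_*-\tfrac32\xi-\big(1-\tfrac32p_*\big)(a_*-a_v)\le a_*-\tfrac32\xi-\frac\delta{10}.$$

On the other hand, $|p_v-p_*|=p_vp_*\xi$. By (7),

$$\rho_v=A(z_v)-\tfrac32p_*B(z_v)\xi\ge a_*-0.6\,\xi-0.9\,\xi=a_*-\tfrac32\xi .\qquad∎$$

**Lemma 6.2 (local uniformity for CFTP on matchings).** *If $a\le a_*-\delta$, then for every $v$ and all weights $w_u\in[0,1]$,*

$$\lambda\sum_{u\sim v}w_u\mathbf 1[\sigma_u\ne\mathsf M]\lesssim\lambda\sum_{u\sim v}w_up_u .$$

*Proof of Theorem 3.1(1).* Let $j_v$ count the edges of the influence set at $v$. With $\varepsilon=\delta/50$, define

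$$g_v(j)=\sum_{k=1}^j\big(\rho_v\gamma_k(z_v)+\varepsilon\big),\qquad\Phi=\sum_vg_v(j_v).$$

By (4), $c|I|\le\Phi\le C|I|$ and $p_ug_u(1)=h_u+\varepsilon p_u$.

An edge $uv$ can join $I$ only if $j_u+j_v\ge1$ and neither endpoint has type $\mathsf M$. If $j_u=0$, charge both resulting increments of $\Phi$ to $v$. If both counts are positive, charge each endpoint its own increment. Thus $\mathcal L\Phi$ is at most the sum, over vertices with $j=j_v\ge1$, of

$$\lambda\sum_{u\sim v}\mathbf 1[\sigma_u\ne\mathsf M]\big(\rho_v\gamma_{j+1}(z_v)+\varepsilon+g_u(1)\big)-j\big(\rho_v\gamma_j(z_v)+\varepsilon\big).\tag{8}$$

Call $v$ *good* if

$$\lambda\sum_{u\sim v}\mathbf 1[\sigma_u\ne\mathsf M]\le z_v+\eta\quad\text{and}\quad\lambda\sum_{u\sim v}\mathbf 1[\sigma_u\ne\mathsf M]g_u(1)\le\lambda\sum_{u\sim v}p_ug_u(1)+\eta .$$

At a good vertex, (4) and Lemma 6.1 bound (8) by

$$-\rho_v+\lambda\sum_{u\sim v}h_u+2\varepsilon z_v+C\eta-\varepsilon j\le-\varepsilon j,$$

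provided that $\eta=\eta(\delta)$ is small. At any vertex, (8) is at most $C-\varepsilon j$.

Call an edge *bad* if one of its endpoints is not good. Then $\mathcal L\Phi\le-2\varepsilon|I_t|+C\,\mathrm{Bad}_t$. Lemma 6.2, with rescaled weights, supplies the probability bound needed in Lemma 5.4. Part 3 of that lemma gives (5). ∎

### 6.4 Upper bound for small codegrees

**Lemma 6.3 (local uniformity for small codegrees).** *Under the assumptions of Theorem 3.2, there are $z_v\in[0,e]$ with $z_v=\lambda\sum_{u\sim v}e^{-z_u}$ such that, for every vertex $v$ of $G$ and all weights $w_u\in[0,1]$,*

$$\lambda\sum_{u\sim v}w_u\mathbf 1[u\text{ has no neighbor of value }1]\lesssim\lambda\sum_{u\sim v}w_ue^{-z_u}.$$

*Proof of Theorem 3.2.* Take $\Phi=\sum_{v\in I}(1+z_v)$. Call $v$ *bad* if the bound of Lemma 6.3, with weights $1+z_u$, fails by more than $\delta/(2e)$. A vertex can join $I$ only if it has no neighbor of value 1. Since $ze^{-z}\le1/e$, a vertex $v\in I$ that is not bad contributes at most

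$$-(1+z_v)+\lambda\sum_{u\sim v}(1+z_u)e^{-z_u}+\frac\delta{2e}\le-1+\frac{\lambda\Delta}e+\frac\delta{2e}\le-\frac\delta{2e}$$

to the drift. A bad vertex contributes at most $C$. Lemma 5.4 gives (5). ∎

## 7 Threshold for Dynamic Gibbs Sampling

Let $z_v$ and $p_v$ again solve (6).

**Lemma 7.1 (local uniformity for Gibbs sampling).** *If $a\le1/\delta$, then for every $v$ and all weights $w_u\in[0,1]$, the sum $\lambda\sum_{u\sim v}w_u\mathbf 1[u\text{ is unmatched}]$ is both $\lesssim$ and $\gtrsim\lambda\sum_{u\sim v}w_up_u$.*

For two runs $X,Y$, let $I=X\oplus Y$. Let $W_i$ be the set of vertices that meet exactly $i$ edges of $I$, for $i=1,2$, and let $W=W_1\cup W_2$. Then $|I|\le|W|\le2|I|$. The set $I$ changes in three ways:

- A death removes an edge from $I$.
- A birth removes an edge from $I$ by adding it to the matching that lacked it. Both endpoints were in $W_1$.
- A birth adds an edge to $I$. One endpoint was in $W_1$, and the other was either in $W_1$ or unmatched in both runs.

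Conversely, every birth between $W_1$ and a vertex unmatched in both runs adds an edge to $I$.

### 7.1 Below the threshold

*Proof of Theorem 3.3(1).* Let $\varepsilon=\delta/6$ and

$$\Phi=\sum_{v\in W}(2+z_v)+\varepsilon|W_2|.$$

Each vertex of $W_2$ contributes $-2\varepsilon$ to the drift. Each $v\in W_1$ contributes at most

$$-(2+z_v)+\varepsilon a+\lambda\sum_{u\sim v}(2+z_u)\mathbf 1[u\text{ is unmatched in }X].$$

Since $(2+z_u)p_u=1+p_u$, Lemma 7.1 shows that the last term is $\lesssim a+z_v$. Whenever that term is at most $a+z_v+\varepsilon$, the contribution is at most $a-2+3\varepsilon\le-\delta/2$. Call an edge *bad* if this bound on the last term fails at an endpoint. Then $\mathcal L\Phi\le-c|I_t|+C\,\mathrm{Bad}_t$. Lemma 5.4 gives Condition 5.1 for matchings, and Proposition 5.2 completes the proof. ∎

### 7.2 Above the threshold

*Proof of Theorem 3.3(2).* On a regular graph, $z_v\equiv z$ with $z(1+z)=a$. Hence $z\ge1+c$. Choose $\varepsilon=\varepsilon(\delta)\in(0,1/2)$ with $(1-\varepsilon)(z-\varepsilon)\ge1+\varepsilon$.

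Let the edge $e_0$ be released in $X$ and frozen in $Y$. The list above remains correct except for births at $e_0$. The set $I_t\cup\{e_0\}$ starts as $\{e_0\}$ and evolves as Lemma 5.4 requires.

Let $\alpha_v$ be $\lambda$ times the number of neighbors of $v$ that are unmatched in $X$. Call an edge *bad* if $\alpha_v<z-\varepsilon$ at one of its endpoints. Let $d_v$ count the neighbors of $v$ in $W$, and put

$$\Phi=|W_1|+(1-\varepsilon)|W_2|.$$

Each vertex of $W_2$ contributes $2\varepsilon$ to the drift. At $v\in W_1$, deaths contribute $-1$. A birth on $uv\ne e_0$, with $u$ unmatched in both runs, gains $1-\varepsilon$. A birth on $e_0$, or on an edge from $v$ into $W$, costs at most 1 at $v$. So $v$ contributes at least

$$(1-\varepsilon)\alpha_v-1-2\lambda(d_v+1).$$

By (3), $\lambda\sum_{v\in W}d_v\le a|W|^2/N+a\theta|W|$. For small $\theta$ and large $D$, it follows that

$$\mathcal L\Phi\ge c\,\Phi-C\,\mathrm{Bad}_t-C|I_t|^2/N .$$

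Let $f(t)=\mathbb E\Phi$ at time $t$, and let $t_1=c_1\ln N$ for a small constant $c_1\le\delta/8$. For large $N$, parts 1 and 2 of Lemma 5.4 give a constant $C_1=C_1(\delta)$ such that

$$f'(t)\ge c\big(f(t)-C_1D^{-2}\big)\qquad(t_0\le t\le t_1).\tag{9}$$

We also have $f(t_0)\ge c/D$. Indeed, $e_0\in I_{t_0}$ if the following three events occur:

- No edge adjacent to $e_0$ has a birth during $[t_0-2,t_0]$.
- The at most two edges of $X_{t_0-2}$ adjacent to $e_0$ die by time $t_0-1$.
- The edge $e_0$ has a birth and no death during $[t_0-1,t_0]$.

Given the past at time $t_0-2$, these events are independent, and their joint probability is at least $c\lambda\ge c/D$.

For large $D$, therefore, $f(t_0)\ge2C_1D^{-2}$. Then (9) gives $f(t_1)\ge C_1D^{-2}e^{c(t_1-t_0)}=n^{\Omega(1)}$.

The last update of each edge in $I_{t_1}\setminus\{e_0\}$ is an entry on which the two logs differ. The number of steps by time $t_1$ has mean at most $T/4$, so it exceeds $T$ with probability $e^{-\Omega(n)}$. Since $|I_{t_1}|\le n$, that event contributes $o(1)$ to the expectation. ∎

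## 8 Proofs for Local Uniformity

### 8.1 Comparison with queues

A *queue* is a continuous-time Markov chain on a countable partially ordered set with the following properties:

- Each state has a nonnegative integer *size*, and exactly one state has size 0.
- Each transition changes the size by one. The size rises at rate at most $1/\delta$ and falls at rate equal to the size.
- The semigroup maps bounded increasing functions to increasing functions.

A queue has a unique stationary distribution, under which its size is dominated by $\mathrm{Poisson}(1/\delta)$.

Queues converge uniformly in the following sense. Given $K$ and $\eta$, there is $\tau=\tau(\delta,K,\eta)$ such that every queue started at size at most $K$ is within total variation $\eta$ of stationarity at time $\tau$. To see this, run an independent stationary copy. The combined size is dominated by an infinite-server queue with arrival rate $2/\delta$, and the two copies have met by the time that queue empties.

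**Lemma 8.1 (comparison).** *Let $|J|\le D$. For each $u\in J$, let $N_u$ be a set of at most $D$ variables, with no variable in more than $D^{1-\delta}$ of these sets. Let $m_u$ count the nonzero values on $N_u$.*

*Let $\sigma_u$ be a function of the values on $N_u$. Suppose that it is a state, of size at most $m_u$, of a queue with generator $Q_u$ and stationary distribution $\pi_u$. Suppose that every increasing $\varphi$ with values in $[0,1]$ satisfies*

$$\mathcal L\varphi(\sigma_u)\le(Q_u\varphi)(\sigma_u)+\mathrm{err}_u,$$

*where $\mathrm{err}_u\in[0,C]$ depends only on the current state and $\lambda\sum_u\mathrm{err}_u\lesssim0$. Then, for every increasing $f$ with values in $[0,1]$ and all weights $w_u\in[0,1]$,*

$$\lambda\sum_uw_uf(\sigma_u)\lesssim\lambda\sum_uw_u\pi_u(f).$$

*Proof.* A variable is nonzero at time $s$ only if its last ring was a birth or it has not yet rung. For $s\ge\ln D$, these are independent events of probability at most $\lambda+1/D$. A Chernoff bound gives

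$$\Pr\Big[\sum_um_u>CD\Big]\le\exp(-cD^\delta).\tag{10}$$

Fix $\eta>0$, and take $K=\lceil1/\eta\rceil$ and $\tau=\tau(\delta,K,\eta)$. Let $t\ge\ln D+L$, with $L$ sufficiently large in terms of $\eta$. For $s\in[t-\tau,t]$, define

$$\Psi_s=\lambda\sum_uw_u\big(e^{(t-s)Q_u}f\big)(\sigma_u(s)).$$

We must bound $\Psi_t$. When $\sum_u m_u\le CD$ at time $t-\tau$, at most $C\eta D$ of the sizes exceed $K$. In that case

$$\Psi_{t-\tau}\le\lambda\sum_uw_u\pi_u(f)+C\eta .$$

The functions $e^{(t-s)Q_u}f$ are increasing. By the backward equation, $\Psi$ has drift at most $\lambda\sum_u\mathrm{err}_u$. Its jumps are at most $\lambda D^{1-\delta}\le CD^{-\delta}$. Each $\sigma_u$ changes at rate at most $\lambda D+m_u$. So the predictable quadratic variation of the martingale part $M$ of $\Psi$ grows at rate at most $CD^{-\delta}\lambda\sum_u(\lambda D+m_u)$.

Call a time *exceptional* if $\sum_um_u>CD$ or $\lambda\sum_u\mathrm{err}_u>\eta/\tau$. Each time in the window is exceptional with probability at most $\exp(-D^\kappa)$, for some $\kappa>0$. By Fubini's theorem and Markov's inequality, the exceptional times have total length at most $1/D$, except with probability $\tau D\exp(-D^\kappa)$. When this length bound holds, the integrated drift is at most $\eta+C/D$. Since always $m_u\le D$, we then also have $\langle M\rangle_t\le C(\tau+1)D^{-\delta}$.

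Freedman's inequality [18, Lemma 2.1] states that a martingale started at 0, with jumps at most $b$ in absolute value, satisfies

$$\Pr[M_t\ge\eta,\ \langle M\rangle_t\le\nu]\le\exp\Big(-\frac{\eta^2}{2(\nu+b\eta)}\Big).$$

Here both $b$ and $\nu$ are of order $D^{-\delta}$. Hence $\Psi_t\le\lambda\sum_uw_u\pi_u(f)+C\eta$ except with probability $\exp(-D^{\kappa'})$, for some $\kappa'>0$. Since $\eta$ was arbitrary, the lemma follows. ∎

In each application below, $J$ is the neighborhood of a vertex $v$. We apply the lemma repeatedly. For any given accuracy, the number of rounds is bounded independently of the graph, so the constants in Definition 5.3 remain uniform.

### 8.2 Gibbs sampling on matchings

*Proof of Lemma 7.1.* Discard isolated vertices, and let $F(z)_v=\lambda\sum_{u\sim v}1/(1+z_u)$. With $a_v=\lambda\deg(v)$, this map sends $[0,a]^V$ into the box $\prod_v[a_v/(1+a),\,a_v]$. On that box,

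$$\sum_u\Big|\frac{\partial\ln F_v}{\partial\ln z_u}\Big|=\frac\lambda{F_v}\sum_{u\sim v}\frac{z_u}{(1+z_u)^2}\le\frac a{1+a}.$$

So (6) has a unique solution, and the iterates of $F$ converge to it in the maximum norm, uniformly over graphs.

Let $N_u$ be the set of edges at $u$, and let $\alpha_u$ be $\lambda$ times the number of unmatched neighbors of $u$. The type of $u$ moves from 0 to $\mathsf M$ at rate $\alpha_u$ and back at rate 1. Suppose that $\ell_u\lesssim\alpha_u\lesssim r_u$ for all $u$. This holds trivially for $\ell\equiv0$ and $r\equiv a$.

Compare with the two-state queue with arrival rate $r_u$ and order $0<\mathsf M$, taking $\mathrm{err}_u=(\alpha_u-r_u)_+$. A union bound over $J$ gives $\lambda\sum_u\mathrm{err}_u\lesssim0$. Also compare with the queue with arrival rate $\ell_u$ and the reverse order, taking $\mathrm{err}_u=(\ell_u-\alpha_u)_+$. Lemma 8.1 yields

$$\lambda\sum_{u\sim v}\frac{w_u}{1+r_u}\lesssim\lambda\sum_{u\sim v}w_u\mathbf 1[\sigma_u=0]\lesssim\lambda\sum_{u\sim v}\frac{w_u}{1+\ell_u}.$$

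Taking $w\equiv1$ lets us replace $(\ell,r)$ by $(F(r),F(\ell))$. Iteration proves the lemma. ∎

### 8.3 CFTP on matchings

*Proof of Lemma 6.2.* Order the types by $0<1<2<\cdots$ and $\mathsf M<1$, leaving $\mathsf M$ and 0 incomparable. Type $k$ has size $k$, and type $\mathsf M$ has size 1. For $0\le\ell\le r\le a$, let $Q(\ell,r)$ have the following transitions, where $k\ge1$.

| transition | $0\to\mathsf M$ | $\mathsf M\to0$ | $0\to1$ | $k\to k+1$ | $k\to k-1$ |
|---|---|---|---|---|---|
| rate | $\ell$ | $1$ | $r-\ell$ | $r$ | $k$ |

This chain is a queue. If one state is strictly below another, the upper state is an integer $k\ge1$ and the lower state has size at most $k$. Pair every arrival of the lower copy with an arrival of the upper copy, and do the same for departures. This coupling preserves the order.

Detailed balance gives the stationary distribution:

$$\pi(0)=\frac1{1+\ell+(r-\ell)/B(r)},\qquad\pi(\mathsf M)=\ell\,\pi(0),\qquad y\triangleq\pi(\{1,2,\dots\})=\frac{r-\ell}{(1+\ell)B(r)+r-\ell}.$$

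We claim that, whenever $\ell\le z\le r$,

$$\pi(0)\le\frac1{1+z}\le1-\pi(\mathsf M)\qquad\text{and}\qquad y\le\frac{r-\ell}{A(z)}.\tag{11}$$

The first part follows from $\pi(0)\le1/(1+r)$ and $\pi(\mathsf M)\le\ell/(1+\ell)$. For the second, use $B\le1$ and then (7):

$$(1+\ell)B(r)+r-\ell\ \ge\ (1+z)B(r)+r-z\ \ge\ (1+z)B(z).$$

Now consider the CFTP process, with $N_u$ again the set of edges at $u$. Put

$$\alpha_u=\lambda\,|\{v\sim u:\sigma_v=0\}|,\qquad\zeta_u=\lambda\,|\{v\sim u:\sigma_v\ne\mathsf M\}|.$$

Deaths act on $\sigma_u$ exactly as departures do in the table. From type 0, births lead to $\mathsf M$ at rate $\alpha_u$ and to 1 at rate $\zeta_u-\alpha_u$. So at type 0,

$$\mathcal L\varphi(\sigma_u)=\zeta_u\big(\varphi(1)-\varphi(0)\big)-\alpha_u\big(\varphi(1)-\varphi(\mathsf M)\big).$$

From type $k\ge1$, births lead to $k+1$ at rate at most $\zeta_u$. The only remaining transition is $1\to\mathsf M$, which moves down in the order. Hence the generator inequality in Lemma 8.1 holds for $Q(\ell_u,r_u)$ with

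$$\mathrm{err}_u=(\zeta_u-r_u)_++(\ell_u-\alpha_u)_+ .$$

Suppose that $\alpha_u\gtrsim\ell_u$, $\zeta_u\lesssim r_u$ and $\ell_u\le z_u\le r_u$ for all $u$. This holds for $\ell\equiv0$ and $r\equiv a$. Both $\mathbf 1[\sigma\ne0]$ and $\mathbf 1[\sigma\ne\mathsf M]$ are increasing. By Lemma 8.1 and (11), the same three statements then hold for

$$\ell'_v=\lambda\sum_{u\sim v}\pi_u(0),\qquad r'_v=\lambda\sum_{u\sim v}\big(1-\pi_u(\mathsf M)\big).$$

If $r_u-\ell_u\le\omega\rho_u$ for all $u$, then (11) gives $y_u\le\omega h_u$. By Lemma 6.1,

$$r'_v-\ell'_v=\lambda\sum_{u\sim v}y_u\le\omega\Big(\rho_v-\frac\delta{10}\Big)\le\Big(1-\frac\delta{30}\Big)\omega\rho_v .$$

Initially we may take $\omega=4$. After $j$ rounds, therefore,

$$1-\pi_u(\mathsf M)=\pi_u(0)+y_u\le p_u+4(1-\delta/30)^j .$$

One more application of Lemma 8.1, with the weights $w_u$, completes the proof. ∎

### 8.4 CFTP with small codegrees

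*Proof of Lemma 6.3.* Let $F(z)_v=\lambda\sum_{u\sim v}e^{-z_u}$, acting on vectors with entries in $[0,e]$. Then

$$\sum_u\Big|\frac{\partial\ln(1+F_v)}{\partial\ln(1+z_u)}\Big|=\frac{\lambda\sum_{u\sim v}(1+z_u)e^{-z_u}}{1+F_v}\le\frac{F_v+\lambda\Delta/e}{1+F_v}\le1-c .$$

So the iterates of $F$ converge to a fixed point $z$, uniformly over graphs.

For adjacent $u,v$, let $m_{uv}$ count the nonzero values on the neighbors of $u$ other than $v$, and let $b_{uv}$ count the 1s there. Put

$$\alpha_v=\lambda\,|\{u\sim v:m_{uv}=0\}|,\qquad\zeta_v=\lambda\,|\{u\sim v:b_{uv}=0\}|.$$

Suppose that $\alpha_u\gtrsim\ell_u$ and $\zeta_u\lesssim r_u$ for all $u$. This holds for $\ell\equiv0$ and $r\equiv e$. Fix $v$, and let $N_u$ be the set of neighbors of $u$ other than $v$. The codegree assumption is exactly the overlap condition of Lemma 8.1.

The count $m_{uv}$ falls at rate $m_{uv}$ and rises at rate at most $\zeta_u$. Compare it with the infinite-server queue with arrival rate $r_u$, whose stationary law is $\mathrm{Poisson}(r_u)$. With $\mathrm{err}_u=(\zeta_u-r_u)_+$, this gives $\alpha_v\gtrsim F(r)_v$.

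The count $b_{uv}$ falls at rate $b_{uv}$. When $Z(u)=0$, it rises at rate at least $\alpha_u-\lambda(1+b_{uv})$. Compare it with the infinite-server queue with arrival rate $\ell_u$, in the reverse order, using

$$\mathrm{err}_u=(\ell_u-\alpha_u)_++\lambda(1+m_{uv})+\ell_u\mathbf 1[Z(u)\ne0].$$

Each of the three terms, summed over $u\sim v$ and multiplied by $\lambda$, is $\lesssim0$. For the first this is the hypothesis, and for the second it follows from (10). For the third, the number of nonzero neighbors of $v$ after time $\ln D$ is dominated by a binomial variable of bounded mean. Lemma 8.1 now gives

$$\lambda\sum_{u\sim v}w_u\mathbf 1[b_{uv}=0]\lesssim\lambda\sum_{u\sim v}w_ue^{-\ell_u}.$$

In particular, we may replace $(\ell,r)$ by $(F(r),F(\ell))$ and iterate. The lemma follows because $b_{uv}=0$ whenever $u$ has no neighbor of value 1. ∎

## 9 Conclusion and Open Problems

Rapid mixing, even on the bipartite double cover, does not make anti-monotone CFTP fast. For matchings, Gibbs sampling mixes rapidly at every fixed fugacity, yet its execution-log can be edited cheaply only up to $\lambda D=2$. CFTP detects coalescence quickly only up to $\lambda D=\ln2+(\ln2)^2$.

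Our thresholds are asymptotic in the degree. The lower bounds concern single-site Gibbs sampling and do not cover chains with swap or block moves. Three questions remain.

1. The worst-case constant for hardcore CFTP lies between 2, by [7], and $2a_*\approx2.3472$. We have not determined it. Are line graphs extremal?
2. Is dynamic Gibbs sampling efficient up to $\lambda_c(\Delta)$ on all graphs? By Theorem 3.3, line graphs of regular graphs of large degree obstruct it only above $4/\Delta$.
3. What is the smallest $\Delta$ for which anti-monotone CFTP fails below $\lambda_c(\Delta)$?
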